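\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}_n^{\Delta}}
\newcommand{\CC}{\mathcal{C}}

\title{Locality Lower Bounds for Lipschitz Extensions of the Degree List}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raskhodnikova and Smith extended the sorted degree list from graphs of maximum degree $D$ to all graphs, with stretch $3/2$ under node distance, by solving a convex program on the whole graph. We study what is possible when each vertex must compute its entry from its neighborhood of radius $r$.

On graphs with at most $n$ vertices, radius 2 gives stretch $O(\sqrt{n/D})$. We prove that every rule of radius $o(\log(n/D))$ has stretch at least $(n/D)^{1/2-o(1)}$, even if it only has to extend the number of edges. Radius $O(\log n)$ suffices for constant stretch. Hence, for $D\le n^{0.99}$, the radius needed for constant stretch is $\Theta(\log n)$.

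If inputs have maximum degree $\Delta$ and $n\ge\Delta^2/D$, the optimal stretch is $(\Delta/D)\cdot(r/\log(\Delta/D))^{\Theta(r)}$ for $2\le r\le c\log(\Delta/D)$, where $c>0$ is an absolute constant. As a consequence of the lower bound, node private edge counts formed by adding data-independent noise to a sum of locally computed values have polynomially large error, unless the radius is logarithmic in $n/D$.
\end{abstract}

\section{Introduction}

Node differential privacy hides the presence of one vertex of a graph together with all of its edges. A standard way to achieve it starts from a statistic that has low sensitivity on \emph{$D$-bounded} graphs, those of maximum degree at most $D$. One extends the statistic to all graphs and adds noise proportional to the sensitivity of the extension \cite{BBDS,KNRS}. The factor by which the sensitivity grows is the \emph{stretch}.

Raskhodnikova and Smith \cite{RS} did this for the sorted degree list, with stretch $3/2$. They first point out that two obvious attempts fail: capping the degrees at $D$, and discarding vertices of high degree. They then turn to a convex program over flows, in which the entry of a vertex may depend on the entire graph. In this paper we show that the failure of the obvious attempts is shared by every rule that looks at a sublogarithmic neighborhood.

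\paragraph{Local extensions.}
An extension of the degree list is \emph{$r$-local} if each vertex computes one number from the ball of radius $r$ around it, and the output is the sorted list of these numbers. Vertices may use their labels and unlimited computation. Let $s_r(n,\Delta,D)$ be the infimum of the stretch over $r$-local extensions from $D$-bounded graphs to graphs with at most $n$ vertices and maximum degree at most $\Delta$. Taking $\Delta=n$ puts no restriction on the degrees.

\paragraph{Why does the radius matter?}
Suppose that the members of a network exchange messages with their neighbors, and that only a noisy sum of their results is published. The radius is then at most the number of rounds of communication. It is likewise at most the number of layers of a message-passing architecture that computes the entries. The same issue arises when one tries to compute a single entry by exploring the graph around a vertex.

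\paragraph{Known extensions and locality bounds.}
Day, Li and Lyu \cite{DLL} replaced the convex program by a greedy scan of the edges, whose degree list has stretch 1. Aden-Ali, Sealfon, Smith, Steinke and Ullman \cite{ASSSU} recently adapted the scan to weighted sums and to randomized projections. These algorithms are fast, but a decision in them can depend on a long chain of earlier ones. The local model of node privacy \cite{RSWZ} is a different restriction: there the vertices' own reports must be private. We know of no earlier lower bound on stretch in terms of radius.

The closest lower bounds concern approximate matchings, to which the extensions above are related. Kuhn, Moscibroda and Wattenhofer \cite{KMW} showed that a constant approximation needs radius $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$. Arguments through approximation cannot give the bounds we prove. A maximum fractional matching can be approximated within $\Delta^{O(1/r)}$ at any fixed radius $r$ \cite{KMW}, and within a constant at radius $O(\log\Delta/\log\log\Delta)$ \cite{BCS}. Another line of work derives locality lower bounds from the fact that local algorithms are stable \cite{VY,FHY}. For us the implication is reversed: stable solutions exist, and locality forces high node sensitivity.

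\subsection{Our Contributions}

Throughout, $1\le D<\Delta\le n$ are integers, $\log$ has base 2, and
\[
N=\min\Big\{\frac{\Delta}{D},\sqrt{\frac nD}\Big\},
\qquad
L_r(N)=\frac N8\Big(\frac{r}{2e\log N}\Big)^{2r}.
\]

\paragraph{A Lower Bound for Local Extensions (Section~\ref{sec:lower}).}
Our main result is the following.

\begin{theorem}\label{thm:main}
If $1\le r\le\frac14\log N$, then $s_r(n,\Delta,D)\ge L_r(N)$.
\end{theorem}

The bound is $N^{1-o(1)}$ for $r=o(\log N)$, and it is at least $\sqrt N/8$ for $r\le\frac1{32}\log N$. The proof uses only the sum of the entries, so it applies to extensions of the number of edges. If the number of vertices is unrestricted, global processing of the local views does not help either.

\begin{theorem}\label{thm:census}
Let $F$ extend the degree list from $D$-bounded graphs to $\Delta$-bounded graphs of all sizes. Suppose that $F(G)$ depends only on the multiset of isomorphism types of the rooted radius-$r$ balls of $G$, where $1\le r\le\frac14\log(\Delta/D)$. Then $F$ has stretch at least $L_r(\Delta/D)$.
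\end{theorem}

The proof repeatedly attaches new vertices so as to move a difference between two graphs one step further away. In this it resembles the constructions of \cite{KMW} and of Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos \cite{KMNT}. Those constructions multiply the degree by a large factor at every step and then pass to graphs of high girth. We use an exact identity for complete bipartite joins. It lets all the steps share one range of degrees and needs no girth, so the graphs have polynomial size.

\paragraph{Matching Constructions (Section~\ref{sec:upper}).}
Both the size of the bound and the range of $r$ are nearly optimal.

\begin{theorem}\label{thm:upper}
The following bounds are attained by deterministic rules that ignore labels.
\begin{enumerate}
\item $s_2(n,\Delta,D)\le N+1$.
\item $s_r(n,\Delta,D)\le 2\frac\Delta D\big(\frac{4(r-1)}{\ln(\Delta/D)}\big)^{r-1}$ for every $r\ge2$.
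\item $s_r(n,\Delta,D)=O(1)$ for some $r=O(\log n)$.
\item For $\eta\in(0,1]$ and $\ell=2+\ln\frac{\Delta}{\eta D}$, we have $s_r(n,\Delta,D)\le1+\eta$ for some $r=O(\ell/\eta+\ell\log\ell)$.
\end{enumerate}
\end{theorem}

By item 1, the optimal stretch is $N^{1-o(1)}$ throughout the range $2\le r=o(\log N)$. By item 2, when $n\ge\Delta^2/D$ it is $N(r/\log N)^{\Theta(r)}$ for $2\le r\le c\log N$, with $c>0$ a small absolute constant. By item 3, when $\Delta=n$ and $D\le n^{0.99}$, the radius needed for constant stretch is $\Theta(\log n)$. In terms of $\Delta/D$ alone, item 4 leaves a factor $\log\log(\Delta/D)$ in that radius undetermined.

\paragraph{Node Private Edge Counts (Section~\ref{sec:privacy}).}
With a global extension, the number of edges of a $D$-bounded graph can be released with error $O(D/\epsilon)$ \cite{KNRS}. Suppose instead that data-independent noise is added to a sum of values computed at radius $o(\log(n/D))$. We show that, for fixed $\epsilon\le1$, pure node privacy then forces error at least $D(n/D)^{1/2-o(1)}$. This statement does not cover mechanisms that adapt the noise to the input or test the input first.

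\section{Definitions}\label{sec:defs}

\paragraph{Notation.}
Graphs are finite, simple and undirected. Let $\GG$ be the set of $\Delta$-bounded graphs whose vertex set is a subset of $[n]$. The graphs $G$ and $G-z$, for a vertex $z$ of $G$, are \emph{node neighbors}. The \emph{sensitivity} of a function is its largest change between node neighbors. Lists are compared in $\ell_1$, after appending zeros to the shorter one. On $D$-bounded graphs the degree list has sensitivity $2D$, so the \emph{stretch} of an extension is its sensitivity divided by $2D$. We write $\sqcup$ for disjoint union.

\subsection{Local Rules}

The \emph{ball} $B_r(G,v)$ is the subgraph induced on the vertices within distance $r$ of $v$, rooted at $v$. The \emph{$r$-census} of $G$ is the multiset of isomorphism types of these balls.

\begin{definition}[Local extension]
An \emph{$r$-local rule} is a real function $\varphi$ of labeled rooted balls of radius $r$. It may depend on $n,\Delta$ and $D$. Its output on $G\in\GG$ is the list of the numbers $\varphi(B_r(G,v))$ in nonincreasing order. It is an \emph{$r$-local extension} if its output is the sorted degree list whenever $G$ is $D$-bounded.
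\end{definition}

\subsection{Basic Tools}

Sorting two vectors does not increase their $\ell_1$ distance. For a rule with nonnegative entries $y_v$, it therefore suffices to bound $\sum_v|y_v(G)-y_v(G-z)|$, where $y_z(G-z)=0$.

The \emph{greedy matching} scans the edges in a given order and takes each edge whose endpoints are both free. The same matching is produced by a parallel procedure. In each round, take every remaining edge that precedes all remaining edges adjacent to it, and remove the taken edges and the edges adjacent to them. The next lemma is the theorem of Fischer and Noever on greedy independent sets, applied to the line graph. We use it only for item 3 of Theorem~\ref{thm:upper}.

\begin{lemma}[\cite{FN}]\label{lem:FN}
For a graph with at most $n$ vertices and a uniformly random order of its edges, the parallel procedure ends within $O(\log n)$ rounds with probability at least $1-n^{-4}$.
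\end{lemma}

\section{A Lower Bound for Local Extensions}\label{sec:lower}

\subsection{Additive Functions of the Census}

Let $\CC$ be the class of unlabeled $\Delta$-bounded graphs in which every component has at most $n$ vertices. A function $f$ on $\CC$ is \emph{additive} if $f(G\sqcup H)=f(G)+f(H)$. All our lower bounds follow from one proposition.

\begin{prop}\label{prop:core}
Let $1\le r\le\frac14\log N$. Let $f:\CC\to\mathbb R$ be additive, determined by the $r$-census, and of sensitivity at most $K$. Put $\gamma=\big(f(K_{D,D})-2Df(K_1)\big)/D^2$. Then $K\ge|\gamma|\,D\,L_r(N)$.
\end{prop}

A \emph{ported graph} $A$ is a graph with a nonempty set $P_A$ of vertices, its \emph{ports}. The \emph{join} $A\Join B$ is $A\sqcup B$ together with all edges between $P_A$ and $P_B$. Define
\[
g(A,B)=\frac{f(A\Join B)-f(A)-f(B)}{|P_A|\,|P_B|}=g(B,A).
\]
This is the average weight that $f$ gives to an edge of the join. The weight is $\gamma$ for $K_{D,D}$, and it is tiny when one side has many ports. So, as we keep doubling one side, the weight of an edge must react to what is attached to its endpoint. The same doubling, applied to this reaction, produces a reaction to a change one step further away. Locality rules this out after $2r$ steps.

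We need some notation for these operations. The ports of $B\sqcup B'$ are those of both parts, and $2B=B\sqcup B$. We write $A[B]$ for the graph $A\Join B$ with port set $P_A$. The \emph{depth} of a vertex of a ported graph is its distance to the ports, possibly infinite. Two ported graphs \emph{agree to depth $d$} if their subgraphs induced on the vertices of depth at most $d$ are isomorphic by a map that takes the ports onto the ports. Note that
\begin{equation}\label{eq:depth}
\begin{gathered}
A[B]\text{ and }A\text{ agree to depth }0;\\
\text{if $B,B'$ agree to depth $d$, then $A[B],A[B']$ agree to depth $d+1$.}
\end{gathered}
\end{equation}
Indeed, in $A[B]$ the vertices of $A$ keep their depths, and the depths of the vertices of $B$ increase by one. When $B$ and $B'$ have equally many ports, let
\[
\delta(A;B,B')=g(A,B)-g(A,B').
\]
In the next three lemmas, all joins are assumed to lie in $\CC$.

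\begin{lemma}\label{lem:cheap}
$|g(A,B)|\le 2K/|P_B|$.
\end{lemma}
\begin{proof}
Deleting $P_A$ from $A\Join B$ and from $A\sqcup B$ leaves the same graph. Hence $|f(A\Join B)-f(A\sqcup B)|\le2K|P_A|$.
\end{proof}

\begin{lemma}\label{lem:far}
If $B$ and $B'$ agree to depth $2r-1$, then $\delta(A;B,B')=0$.
\end{lemma}
\begin{proof}
A vertex of $B$ of depth at least $r$ has the same ball in $A\Join B$ as in $A\sqcup B$. In both graphs, the ball of any other vertex contains only vertices of $A$ and vertices of $B$ of depth at most $2r-1$. The difference between the censuses of $A\Join B$ and $A\sqcup B$ is thus unchanged when $B'$ replaces $B$. So $(A\Join B)\sqcup B'$ and $(A\Join B')\sqcup B$ have the same census, and additivity gives the claim.
\end{proof}

\begin{lemma}[Doubling identities]\label{lem:double}
If $B$ and $B'$ have equally many ports, then
\begin{align}
g(A,2B)-g(A,B)&=\tfrac12\,\delta(B;A[B],A),\label{eq:first}\\
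\delta(A;2B,2B')-\delta(A;B,B')&=\tfrac12\,\delta(B;A[B],A[B'])+\tfrac12\,\delta(B';A[B],A[B']).\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Since $A\Join(B\sqcup B')=A[B]\Join B'$ and $f$ is additive,
\begin{equation}\label{eq:chain}
2g(A,B\sqcup B')=g(A,B)+g(A[B],B').
\end{equation}
The case $B'=B$ gives \eqref{eq:first}, by the symmetry of $g$. Using that case for $B$ and for $B'$ and subtracting, we get
\[
2\delta(A;2B,2B')-\delta(A;B,B')=g(A[B],B)-g(A[B'],B').
\]
The left side of \eqref{eq:chain} is symmetric in $B$ and $B'$, so
\[
\delta(A;B,B')=g(A[B'],B)-g(A[B],B').
\]
Subtracting the last display from the previous one and dividing by 2 gives \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $m=\lfloor\log N\rfloor-2r\ge2$. Since $2r+1\le4^r$, we have
\begin{equation}\label{eq:fit}
4^{m+r}D\le n\qquad\text{and}\qquad(2r+1)2^mD\le\Delta.
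\end{equation}
For integers $0\le j\le2r$, $0\le a<m$ and $0\le b\le m$, we define \emph{configurations of type $(j,a,b)$}.
\begin{itemize}
\item For $j=0$, a configuration is a pair $(A,B)$. Its value is $g(A,B)$.
\item For $j\ge1$, it is a triple $(A,B,B')$ in which $B$ and $B'$ agree to depth $j-1$. Its value is $\delta(A;B,B')$.
\end{itemize}
In both cases $A$ must have $2^aD$ ports, and the other graphs $2^bD$ ports. Each graph must have at most $2^{j+a+b}D$ vertices and maximum degree at most $j2^mD$. The joins that define a value then have at most $4^{m+r}D$ vertices and degree at most $(2r+1)2^mD$. By \eqref{eq:fit}, they lie in $\CC$.

Let $w(j,a,b)$ be the largest absolute value of a configuration of type $(j,a,b)$. Taking $A$ and $B$ to consist of $D$ isolated ports shows that $w(0,0,0)\ge|\gamma|$. Lemmas~\ref{lem:cheap} and~\ref{lem:far} give
\begin{equation}\label{eq:boundary}
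w(j,a,m)\le\frac{4K}{2^mD},\qquad w(2r,a,b)=0.
\end{equation}
For $j<2r$ and $b<m$, we claim that
\begin{equation}\label{eq:rec}
w(j,a,b)\le w(j,a,b+1)+w(j+1,b,a).
\end{equation}
Apply \eqref{eq:first} if $j=0$ and \eqref{eq:second} otherwise. The doubled configuration has type $(j,a,b+1)$. The configurations on the right side have type $(j+1,b,a)$: the two port counts are exchanged, the required agreement follows from \eqref{eq:depth}, and a join at most doubles the size bound and adds at most $2^mD$ to each degree. Their coefficients sum to at most 1, which proves \eqref{eq:rec}.

Expand $w(0,0,0)$ by \eqref{eq:rec} until every term is one of those in \eqref{eq:boundary}. Call the choice of the first term in \eqref{eq:rec} a \emph{doubling}. Only branches that end with $b=m$ and $j<2r$ contribute, and the last move of such a branch is a doubling. The branch is therefore determined by $(k_0,\dots,k_{2r-1})$, where $k_j$ counts its doublings at level $j$. A doubling increases $a+b$ by one, and the other move preserves $a+b$. Hence $\sum_jk_j\le2m$, and the number of contributing branches is at most
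\[
\binom{2m+2r}{2r}\le\Big(\frac{e(m+r)}r\Big)^{2r}\le\Big(\frac{e\log N}r\Big)^{2r}.
\]
Finally, $2^m\ge N/(2\cdot4^r)$, so
\[
|\gamma|\le\frac{4K}{2^mD}\Big(\frac{e\log N}r\Big)^{2r}\le\frac{K}{D\,L_r(N)}.\qedhere
\]
\end{proof}

\subsection{From Additive Functions to Extensions}\label{sec:reduce}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ be an $r$-local extension of stretch $s$. The function $f(G)=\frac12\sum_v\varphi(B_r(G,v))$ has sensitivity at most $sD$ on $\GG$, and it counts the edges of $D$-bounded graphs.

To remove the labels, let $\bar\varphi$ be the average of $\varphi$ over all injective labelings of a ball by elements of $[n]$. Define $\bar f(G)=\frac12\sum_v\bar\varphi(B_r(G,v))$ on $\CC$. This function is additive and determined by the census. If $G$ has at most $n$ vertices, then $\bar f(G)$ is the average of $f$ over the labelings of $G$. A uniform labeling of $G$ restricts to a uniform labeling of $G-z$, so $|\bar f(G)-\bar f(G-z)|\le sD$. By additivity, this holds on all of $\CC$. Proposition~\ref{prop:core} applies with $\gamma=1$ and $K=sD$.
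\end{proof}

The proof also covers rules with private or shared randomness that are exact on $D$-bounded graphs, when stretch is measured by the expected $\ell_1$ distance under any coupling of the two runs. One replaces $\varphi$ by its expectation in the definition of $f$.

\begin{proof}[Proof of Theorem~\ref{thm:census}]
Let $F$ have stretch $s$, and let $f$ be half the sum of its entries. Take $n=\Delta^2$, so that $N=\Delta/D$. The function $f$ need not be additive, and we fix this by averaging over a large background graph.

For an integer $M$, let $Z$ be a disjoint union of $z_T$ copies of each of the finitely many connected graphs $T\in\CC$. The numbers $z_T$ are independent. They are uniform on $\{0,\dots,M^2-1\}$ if $T$ is $D$-bounded, and on $\{0,\dots,M-1\}$ otherwise. For $G\in\CC$, put
\[
f_M(G)=\E\,[f(Z\sqcup G)-f(Z)].
\]
This function is determined by the census and has sensitivity at most $sD$. The quantity in brackets is at most $sD|V(G)|$ in absolute value. So a subsequence of the $f_M$ converges pointwise on the countable class $\CC$, to a function $\bar f$.

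For fixed $H\in\CC$, the isomorphism types of $Z\sqcup H$ and $Z$ are at total variation distance $O(1/M)$. Hence $f_M(G\sqcup H)-f_M(H)=f_M(G)+O(1/M)$, and $\bar f$ is additive.

Now let $T$ be connected and $D$-bounded. The average over $z_T$ telescopes. Thus $M^2f_M(T)$ is the expected difference between the values of $f$ on the backgrounds with $z_T=M^2$ and with $z_T=0$. Both backgrounds become $D$-bounded when the same $O(M)$ vertices are deleted, so this difference is $M^2|E(T)|+O(M)$. It follows that $\bar f(T)=|E(T)|$, and Proposition~\ref{prop:core} applies to $\bar f$ with $\gamma=1$.
\end{proof}

\section{Local Lipschitz Extensions of the Degree List}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We compare a graph $G$ with $G'=G-z$, and primes mark quantities computed on $G'$.

\subsection{Small Radius}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (item 1)]
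Reporting the true degrees gives stretch at most $\Delta/D$. For the other bound, let $\theta=\sqrt{nD}$ and set
\[
a_u=\exp\big(-(\deg u-D)_+/\theta\big),\qquad y_v=\min\Big\{D,\sum_{u\sim v}a_u\Big\}.
\]
This is a 2-local extension. Deleting $z$ removes the entry $y_z\le D$. It removes the term $a_z$ from $\deg z$ sums, at a total cost of at most $a_z\deg z\le D+\theta$. It multiplies every other $a_u$ by a factor in $[1,e^{1/\theta}]$, which changes each entry by at most $D(1-e^{-1/\theta})\le D/\theta$. The total change is at most $2D+\theta+nD/\theta=2D(1+\sqrt{n/D})$.
\end{proof}

For item 2 we remove high-degree vertices in stages, as Parnas and Ron \cite{PR} do, but with random thresholds.

\begin{proof}[Proof of Theorem~\ref{thm:upper} (item 2)]
Let $k=r-1$, $\rho=(\Delta/D)^{1/k}$ and $\Delta_i=\Delta/\rho^i$. For $i=1,\dots,k$, draw $\theta_i\in[\Delta_i,\Delta_{i-1}]$ independently with density $1/(\theta\ln\rho)$. Let $E_0=E(G)$. Let $E_i$ consist of the edges of $E_{i-1}$ whose endpoints both have degree at most $\theta_i$ in $E_{i-1}$. The entry of $v$ is its expected degree in $E_k$. The rule has radius $k+1$, and it removes nothing from a $D$-bounded graph.

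Use the same thresholds on $G$ and $G'$. At stage $i$, let $d_v$ and $d'_v$ be the degrees of $v$ in $E_{i-1}$ and $E'_{i-1}$. Say that $v$ \emph{flips} if exactly one of them exceeds $\theta_i$. Let $S_i$ consist of $z$ and all vertices that have flipped by stage $i$. Then $S_i$ touches every edge of $E_i\triangle E'_i$. Put $X_i=|E_i\triangle E'_i|$ and $Y_i=\Delta_i|S_i|$.

Condition on the stages before $i$. We have $\sum_v|d_v-d'_v|\le2X_{i-1}$ and
\[
\Pr[v\text{ flips}]\le\frac{|d_v-d'_v|}{\max\{\Delta_i,\min(d_v,d'_v)\}\,\ln\rho}.
\]
Therefore $\E Y_i\le Y_{i-1}/\rho+2X_{i-1}/\ln\rho$. A flip at $v$ affects at most $\min(d_v,d'_v)$ common edges. So the expected number of newly differing edges is at most $2X_{i-1}/\ln\rho$.

An edge that already differed has an endpoint in $S_{i-1}$. In either run, a vertex of degree $d\ge1$ keeps in expectation at most
\[
d\,\Pr[\theta_i\ge d]\le\frac{d\,(\ln(\Delta_{i-1}/d))_+}{\ln\rho}\le\frac{\Delta_{i-1}}{e\ln\rho}
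\]
edges. Summing over $S_{i-1}$ and over the two runs gives $\E X_i\le(2X_{i-1}+Y_{i-1})/\ln\rho$.

Since $1/\rho\le1/\ln\rho$, we get $\E[X_i+Y_i]\le4(X_{i-1}+Y_{i-1})/\ln\rho$. Also $X_0+Y_0\le2\Delta$. The entries therefore change by at most $2\E X_k\le4\Delta(4/\ln\rho)^k$, as claimed.
\end{proof}

\subsection{Constant Stretch at Logarithmic Radius}

The next rule uses a random greedy matching to decide which vertices to discount. Its stability rests on the alternating path argument used in \cite{DLL}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} (item 3)]
Keep each edge independently with probability $p=1/(16D)$, and run the greedy matching on the kept edges in random order. Let $q_v$ be the probability that $v$ is matched. Let $\tilde q_v$ be the probability that it is matched within the number of rounds given by Lemma~\ref{lem:FN}. Then $0\le q_v-\tilde q_v\le1/(8n)$, and $\tilde q_v$ depends only on a ball of radius $O(\log n)$. Define
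\[
a_v=\min\{1,(2-16\tilde q_v)_+\},\qquad y_v=a_v\sum_{u\sim v}a_u.
\]
On a $D$-bounded graph, $\tilde q_v\le pD=1/16$, so $y_v=\deg v$.

We first bound the change in $a$. Couple the scans of $G$ and $G'$, treating $z$ as unavailable from the start in $G'$. The two sets of free vertices always differ in exactly one vertex. Indeed, an edge taken in only one scan must contain that vertex, and taking it moves the difference to the other endpoint. Thus $\sum_{v\ne z}|q_v-q'_v|\le1$. With $a'_z=0$, we get $\sum_v|a_v-a'_v|\le1+16\cdot\frac98=19$.

Call an edge $uv$ \emph{active} if $a_ua_v>0$. Then $q_u,q_v\le1/4$, so both endpoints are unmatched with probability at least $1/2$. Suppose $v$ has $k$ active edges. Let $X$ be the number of their other endpoints that are unmatched in the scan of $G-v$. It is independent of which edges at $v$ are kept. If $v$ is unmatched in $G$, then the scans of $G$ and $G-v$ produce the same matching, and none of the edges from $v$ to these $X$ vertices was kept. Hence
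\[
k/2\le\E\big[X(1-p)^X\big]\le1/(ep),
\]
and $k\le16D$. The same bound holds in $G'$.

The product $a_ua_v$ changes only on edges that are active in $G$ or in $G'$, and by at most $|a_u-a'_u|+|a_v-a'_v|$. So $\sum_v|y_v-y'_v|\le2\cdot32D\cdot19=O(D)$.
\end{proof}

\subsection{Stretch Close to One}

In the last rule, each vertex has a budget that its edges use up gradually. With short enough steps, each round is nonexpansive in $\ell_1$, as for monotone conservative schemes \cite{CT}. A small leak empties nearly exhausted budgets, and this lets the steps grow geometrically.

\begin{definition}[Budget rule]
Let $\mu=\eta D$ and $C=D+2\mu$. Choose an integer $R=O(\ell/\eta+\ell\log\ell)$ with $R\ge1+(\lambda+1)\ell$, where $\lambda=\ln R+1/\eta+1$. Let $\kappa=\mu/R$ and $T_0=0$. For $1\le t\le R$, let $T_t=(1+1/\lambda)^{t-R}$ and $\tau_t=T_t-T_{t-1}$. Every vertex starts with $c_v=C$. In round $t$, all vertices simultaneously compute
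\[
x_v=\min\{1,c_v/\mu\},\qquad S_v=\sum_{u\sim v}x_u,\qquad c_v\leftarrow(c_v-\tau_tx_vS_v-\kappa)_+.
\]
After round $R$, the entry of $v$ is $y_v=\min\{D,\,D+\mu-c_v\}$.
\end{definition}

\begin{lemma}\label{lem:step}
For any initial budgets in $[0,C]$, a vertex $v$ whose budget is positive at the start of round $t$ has $\tau_tS_v\le\mu$ in that round.
\end{lemma}
\begin{proof}
For $t=1$, use $S_v\le\Delta$ and $\tau_1\le e^{-(R-1)/(\lambda+1)}\le\mu/\Delta$. Let $t\ge2$, and let $c(i)$ and $S(i)$ be the values of $c_v$ and $S_v$ at the start of round $i$. Both are nonincreasing in $i$. For $i<t$ we have $c(i+1)>0$, and so
\[
\tau_iS(i)=\frac{c(i)-c(i+1)-\kappa}{\min\{1,c(i)/\mu\}}\le\int_{c(i+1)+\kappa}^{c(i)}\frac{dy}{\min\{1,y/\mu\}}.
\]
The ranges of integration are disjoint subintervals of $[\kappa,C]$. The integral over all of $[\kappa,C]$ is $\mu\ln R+D+\mu=\mu\lambda$. Hence $T_{t-1}S(t)\le\mu\lambda$. The lemma follows because $\tau_t=T_{t-1}/\lambda$.
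\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (item 4)]
The rule has radius $R$. The leak totals $\mu$, so the final budgets are at most $D+\mu$ and the entries are nonnegative. Since $\sum_t\tau_t=1$, no budget in a $D$-bounded graph falls below $\mu$. There all $x_v$ stay equal to 1, and $y_v=\deg v$.

Give $z$ the initial budget $\sigma\in[0,C]$. The value $\sigma=C$ gives the run on $G$, and $\sigma=0$ gives the run on $G'$. All quantities are Lipschitz in $\sigma$, so all are differentiable at almost every $\sigma\in(0,C)$. Fix such a point, and denote derivatives by dots. We have $\dot x_v=\xi_v\dot c_v$ for some $\xi_v\in[0,1/\mu]$. If $c_v=0$, then $\dot c_v=0$. Otherwise $\tau_t\xi_vS_v\le1$ by Lemma~\ref{lem:step}. The budgets $c_v^+$ after round $t$ therefore satisfy
\[
\sum_v|\dot c^+_v|\le\sum_v(1-\tau_t\xi_vS_v)|\dot c_v|+\tau_t\sum_vx_v\sum_{u\sim v}\xi_u|\dot c_u|=\sum_v|\dot c_v|.
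\]
Initially this sum is 1. Integrating over $\sigma$ shows that the final budgets in the two runs differ by at most $C$ in $\ell_1$. Adding the entry $y_z\le D$, the output changes by at most $C+D=2D(1+\eta)$.
\end{proof}

\section{Error of Node Private Edge Counts}\label{sec:privacy}

A mechanism is \emph{$\epsilon$-node-private} if the probability of every set of outputs changes by a factor of at most $e^\epsilon$ between node neighbors. The next result does not assume that the local values are exact on any graph.

\begin{corollary}
Let $\Delta=n$, so that $N=\sqrt{n/D}$. Let $1\le r\le\frac14\log N$ and $0<\epsilon\le1$. Let $f(G)=\sum_v\varphi(B_r(G,v))$ for an $r$-local rule $\varphi$, and let $Z$ be a real random variable whose distribution does not depend on $G$. If $f(G)+Z$ is $\epsilon$-node-private on $\GG$, then some $D$-bounded $G\in\GG$ has
\[
\E\,\big|f(G)+Z-|E(G)|\big|\ge\frac D{16}\min\Big\{n,\frac{L_r(N)}\epsilon\Big\}.
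\]
\end{corollary}
\begin{proof}
Let $K$ be the sensitivity of $f$. Average $f$ over labelings as in Section~\ref{sec:reduce}, and define $\gamma$ for the averaged function as in Proposition~\ref{prop:core}.

Suppose that $\gamma<1/2$. Let $G_1$ consist of $t=\lfloor n/(2D)\rfloor\ge n/(4D)$ copies of $K_{D,D}$, and let $G_0$ be the edgeless graph on the same vertices. For some labeling, $f(G_1)-f(G_0)<tD^2/2$. The biases of $f$ on the two graphs then differ by more than $tD^2/2\ge nD/8$. On one of them the expected error is at least $nD/16$.

Otherwise, $K\ge DL_r(N)/2$ by Proposition~\ref{prop:core}. Some pair of neighbors attains $K$. Privacy for that pair implies that shifting a set by $K$ changes its probability under $Z$ by a factor of at most $e^\epsilon$. So a half-open interval of length $K$ has probability at most $1/\sum_{j\in\mathbb Z}e^{-\epsilon|j|}\le\epsilon/2$. One of length $\lfloor1/\epsilon\rfloor K\ge K/(2\epsilon)$ has probability at most $1/2$. On every input, the error is thus at least $K/(4\epsilon)$ with probability at least $1/2$. Its expectation is at least $DL_r(N)/(16\epsilon)$.
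\end{proof}

\end{document}
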